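# Short proofs of the Bian–Chen optimality and complexity theorems for nonconvex regularization

Claude

*Autonomous unpublished manuscript*

We study the minimization of a smooth function plus a composite, possibly non-Lipschitz regularizer over the intersection of a closed convex set and a polyhedron. The main theorem of Bian and Chen concerns a local minimizer that admits an inward direction along which the arguments of the non-Lipschitz terms stay fixed. It states that the generalized directional derivative is nonnegative in every tangent direction that fixes these arguments. We prove this by estimating a single difference quotient, and obtain the inequality in all tangent directions. We also give a short proof of their second title result, the strong NP-hardness of regularized least squares. That proof covers every fixed penalty that is non-decreasing, concave and not affine on the half-line, and uses only a 0–1 matrix and a constant right-hand side.

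*Key words:* non-Lipschitz optimization; optimality condition; generalized directional derivative; concave penalty; strong NP-hardness

*MSC2000 subject classification:* Primary: 90C26, 90C46; secondary: 49J52, 90C60

---

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\quad f(x):=\Theta(x)+c(h(x)),\qquad h(x):=\big(h_1(D_1^Tx),\dots,h_m(D_m^Tx)\big)^T. \tag{1}$$

Here $\mathcal X\subseteq R^n$ is closed and convex, $\Theta:R^n\to R$ and $c:R^m\to R$ are of class $C^1$, and $D_i\in R^{n\times r}$. The functions $h_i:R^r\to R$ are only assumed to be continuous. A basic instance is regularized least squares,

$$\min_{x\in R^n}\quad P(x):=\|Hx-\omega\|_2^2+\sum_{j=1}^n\varphi(|x_j|^p), \tag{2}$$

with $H\in R^{N\times n}$, $\omega\in R^N$, $0<p\le1$ and a continuous penalty $\varphi:R_+\to R_+$.

First order conditions for (1) can be written with Jahn's constrained version of the Clarke derivative (Clarke [5], Jahn [9]),

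$$f^\circ(x;v;\mathcal X)=\limsup_{\substack{y\to x,\ y\in\mathcal X\\ t\downarrow0,\ y+tv\in\mathcal X}}\frac{f(y+tv)-f(y)}{t}. \tag{3}$$

At a local minimizer $x^*$, the choice $y=x^*$ shows that (3) is nonnegative in every feasible direction. The difficulty lies in the tangent directions that are not feasible. For Lipschitz $f$, Audet and Dennis [1] reach these by proving that (3) is a limit of derivatives in inward directions.

Bian and Chen [2] carried this approach over to (1). Their main theorem [2, Theorem 1] gives $f^\circ(x^*;v;\mathcal X)\ge0$ for all tangent $v$ in a subspace $\mathcal V_{x^*}$ along which the non-Lipschitz terms are constant, provided that this subspace contains an inward direction. Their argument establishes the existence of (3), then its continuity in the direction, and finally its sign in inward directions by comparing quotients over balls of radius $t^2$. We know of no other proof. Guo and Ye [7] obtain necessary conditions of a different kind, under qualifications involving the horizon subdifferential.

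Our proof keeps the direction $v$ fixed and moves the base point. If $w\in\mathcal V_{x^*}$ points inward, then $y=x^*+t\varepsilon w$ is admissible in (3), and its quotient is at least a constant times $-\varepsilon$. No property of $f^\circ$ other than its definition is needed. The two devices combined here are classical. Tilting a tangent vector inward is standard in arguments with constraint qualifications, and shifting the base point by a multiple of $t$ appears in the proof of Clarke [5, Proposition 2.1.1].

Bian and Chen [2, Theorem 4] also show that (2) is strongly NP-hard for a class of smooth concave penalties. Earlier, Huo and Chen [8] proved NP-hardness for a family containing SCAD and hard thresholding, and X. Chen et al. [3] proved strong NP-hardness for $\varphi(s)=\lambda s$ with $p<1$. Y. Chen et al. [4] obtained hardness of approximation for more general losses and penalties than those treated here. The proofs in [2, 3, 4] start from 3-partition and first show that an auxiliary scalar function has a unique minimizer. We instead divide each penalty term equally among three rows of an incidence matrix. The location and uniqueness of the scalar minimizer then play no role, and no derivative is taken.

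The incidence matrix of an exact cover instance was used for $l_0$ minimization by Natarajan [10]. As we recall it, the reduction in [8] also starts from exact cover, although we have not checked it against the text. Bounding each row by subadditivity comes from [3], and measuring concavity by a midpoint defect comes from [4].

Section 2 proves the optimality theorem, and Section 3, which is independent of it, proves the complexity theorem. No result of [2] is used. We do not revisit the smoothing and lower bound results of that paper.

We write $R_+=[0,\infty)$, and $\mathrm{int}$ and $\mathrm{cl}$ for interior and closure. The vector of all ones is $e$.

## 2. Optimality conditions

We record one observation on the feasible set and one on the objective, and then combine them.

### 2.1. Tangent cone

For a convex set $C\subseteq R^n$ and $x\in C$, the feasible directions

$$\mathcal F_C(x)=\{u:\ x+tu\in C\text{ for all sufficiently small }t>0\}$$

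form a convex cone. Its closure is the tangent cone $\mathcal T_C(x)$.

**Assumption 1.** *$\mathcal X=\mathcal X_1\cap\mathcal X_2$, where $\mathcal X_1$ is closed and convex and $\mathcal X_2=\{x:Ax\le b\}$.*

The *inward directions* at $x\in\mathcal X$ are the elements of

$$\mathcal K(x)=\mathrm{int}(\mathcal T_{\mathcal X_1}(x))\cap\mathcal T_{\mathcal X_2}(x).$$

This set is denoted by $\text{r-int}(\mathcal T_{\mathcal X}(x))$ in [2]. That paper also assumes $\mathrm{int}(\mathcal X_1)\cap\mathcal X_2\neq\emptyset$, which we do not need as a separate hypothesis.

The only outside fact used in this section is that $\mathrm{int}(\mathrm{cl}\,F)=\mathrm{int}\,F$ for every convex set $F\subseteq R^n$ (Rockafellar [11, Theorem 6.3]).

**Lemma 1.** *Under Assumption 1, let $x\in\mathcal X$, $v\in\mathcal T_{\mathcal X}(x)$, $w\in\mathcal K(x)$ and $\varepsilon>0$. Then $v+\varepsilon w\in\mathcal F_{\mathcal X}(x)$.*

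*Proof.* The vector $v$ belongs to both convex cones $\mathcal T_{\mathcal X_1}(x)$ and $\mathcal T_{\mathcal X_2}(x)$. The first cone therefore contains the open set $v+\varepsilon\,\mathrm{int}(\mathcal T_{\mathcal X_1}(x))$, so

$$v+\varepsilon w\in\mathrm{int}(\mathcal T_{\mathcal X_1}(x))=\mathrm{int}(\mathcal F_{\mathcal X_1}(x)).$$

The cone $\mathcal F_{\mathcal X_2}(x)$ is closed, since it is given by $A_j^Tu\le0$ for the rows $A_j^T$ of $A$ that are active at $x$. Hence $v+\varepsilon w\in\mathcal T_{\mathcal X_2}(x)=\mathcal F_{\mathcal X_2}(x)$ as well. □

### 2.2. Lipschitz directions

Following [2], let $\mathcal I_x$ be the set of indices $i$ such that $h_i$ is not Lipschitz on any neighborhood of $D_i^Tx$, and put

$$\mathcal V_x=\{v:\ D_i^Tv=0\text{ for all }i\in\mathcal I_x\}.$$

**Lemma 2.** *For each $x\in R^n$ there is $L>0$ such that $|f(y)-f(z)|\le L\|y-z\|_2$ whenever $y$ and $z$ are sufficiently close to $x$ and $y-z\in\mathcal V_x$.*

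*Proof.* The components of $h$ indexed by $\mathcal I_x$ take equal values at $y$ and $z$, and the others are Lipschitz near $x$. So $\|h(y)-h(z)\|_2$ is at most a constant times $\|y-z\|_2$. The claim follows because $h$ is continuous, $c$ is Lipschitz near $h(x)$, and $\Theta$ is Lipschitz near $x$. □

### 2.3. Necessary optimality condition

The following statement contains [2, Theorem 1], which is the case $v\in\mathcal T_{\mathcal X}(x^*)\cap\mathcal V_{x^*}$.

**Theorem 1.** *Under Assumption 1, let $x^*$ be a local minimizer of (1) with $\mathcal K(x^*)\cap\mathcal V_{x^*}\ne\emptyset$. Then*

$$f^\circ(x^*;v;\mathcal X)\ge0\qquad\text{for all }v\in\mathcal T_{\mathcal X}(x^*).$$

*If in addition $v\in\mathcal V_{x^*}$, this derivative is finite.*

*Proof.* Fix $w\in\mathcal K(x^*)\cap\mathcal V_{x^*}$ and $\varepsilon>0$. By Lemma 1, applied to the tangent vectors $0$ and $v$, the points

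$$y_t=x^*+t\varepsilon w\qquad\text{and}\qquad y_t+tv=x^*+t(v+\varepsilon w)$$

lie in $\mathcal X$ for all small $t>0$. Both tend to $x^*$ as $t\downarrow0$, so the pairs $(y_t,t)$ are admissible in (3). For small $t$, local minimality and then Lemma 2 give

$$\frac{f(y_t+tv)-f(y_t)}{t}\ \ge\ \frac{f(x^*)-f(y_t)}{t}\ \ge\ -\varepsilon L\|w\|_2. \tag{4}$$

Thus $f^\circ(x^*;v;\mathcal X)\ge-\varepsilon L\|w\|_2$. Since $L$ does not depend on $\varepsilon$, letting $\varepsilon\downarrow0$ proves the inequality. If $v\in\mathcal V_{x^*}$, Lemma 2 also bounds the upper limit in (3) by $L\|v\|_2$. □

**Remark 1.** The second inequality in (4) needs only $f(x^*+sw)\le f(x^*)+O(s)$ as $s\downarrow0$. By the argument of Lemma 2, this holds whenever $h_i(D_i^T(x^*+sw))$ is constant for small $s\ge0$ for each $i\in\mathcal I_{x^*}$. Any $w\in\mathcal K(x^*)$ with this property therefore suffices for the inequality in Theorem 1. This proves the extension stated in [2, Remark 1], without the regularity of the $h_i$ assumed there.

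**Example 1.** As observed in [2], the hypothesis $\mathcal K(x^*)\cap\mathcal V_{x^*}\neq\emptyset$ cannot be dropped. For a variant of their example, take $\mathcal X=\mathcal X_1=\{x\in R^2:x_2\ge x_1^2\}$ and $f(x)=-x_1+\sqrt{|x_2|}$. The origin is a global minimizer, with $\mathcal K(0)=\{u:u_2>0\}$ and $\mathcal V_0=\{u:u_2=0\}$. For the tangent vector $v=(1,0)^T\in\mathcal V_0$, every quotient in (3) equals $-1$.

## 3. Computational complexity

In this section $\varphi$ and $p\in(0,1]$ are fixed, and the input of problem (2) is $(H,\omega)$.

**Assumption 2.** *The function $s\mapsto\varphi(s^p)$ is non-decreasing and concave on $R_+$, and is not affine.*

In [2, Theorem 4], $\varphi$ is non-decreasing and concave with a locally Lipschitz derivative on $(0,\infty)$, and $\varphi(s^p)$ is strongly concave on some open interval. These hypotheses imply Assumption 2, because a non-decreasing concave function of $s^p$ is non-decreasing and concave in $s$.

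Put

$$\psi(s)=\tfrac13\big(\varphi(s^p)-\varphi(0)\big),\qquad s\ge0.$$

Under Assumption 2, $\psi$ is non-decreasing, concave and not linear, with $\psi(0)=0$.

**Lemma 3.** *Under Assumption 2 there are an integer $a\ge1$ and a rational $\delta>0$ with the following property. For all real $s_1,\dots,s_k$,*

$$\sum_j\psi(|s_j|)\ \ge\ \psi\Big(\Big|\sum_js_j\Big|\Big),$$

*and the two sides differ by at least $\delta$ if $|s_j|\ge a$ for two or more indices $j$.*

*Proof.* Choose an integer $a\ge1$ such that $\psi$ is not linear on $[0,2a]$. A concave function that meets its chord at the midpoint coincides with that chord. We can therefore choose a rational $\delta$ with $0<\delta\le2\psi(a)-\psi(2a)$.

By concavity, $\psi(s)+\psi(t)-\psi(s+t)$ is non-decreasing in each of $s,t\ge0$. So it is always nonnegative, and it is at least $\delta$ when $s,t\ge a$. Add the numbers $|s_j|$ one at a time, starting with the two largest, and finish with $\psi(\sum_j|s_j|)\ge\psi(|\sum_js_j|)$. □

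We reduce from *exact cover by 3-sets*. An instance is a list of three-element subsets $S_1,\dots,S_n$ of $\{1,\dots,N\}$. The question is whether some subfamily covers every element exactly once. This problem is NP-complete even when each element lies in at most three of the sets (Garey and Johnson [6, Problem SP2]).

**Theorem 2.** *Under Assumption 2, problem (2) is strongly NP-hard. More precisely, there are an integer $\tau$ and a number $\delta>0$, depending only on $\varphi$ and $p$, such that finding $x$ with $P(x)<\inf P+\delta$ is NP-hard. This holds even when $\omega=\tau e$ and $H$ is a 0–1 matrix with at most three ones in each row and column.*

*Proof.* Take $a$ and $\delta$ from Lemma 3. Since $\psi(\tau)\le\tau\psi(1)$ for $\tau\ge1$, we can fix an integer $\tau\ge3a$ with

$$(\tau-3a)^2\ge\psi(\tau)+\delta. \tag{5}$$

Let $g(z)=(z-\tau)^2+\psi(|z|)$ and $g^*=\inf_{z\in R}g(z)$. Then $0\le g^*\le g(\tau)=\psi(\tau)$.

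Given an exact cover instance in which each element lies in at most three sets, let $H_{ij}=1$ if $i\in S_j$ and $H_{ij}=0$ otherwise. Let $\omega=\tau e$. Every set has three elements, so

$$P(x)=n\varphi(0)+\sum_{i=1}^NP_i(x),\qquad P_i(x):=\Big(\sum_{j:\,i\in S_j}x_j-\tau\Big)^2+\sum_{j:\,i\in S_j}\psi(|x_j|). \tag{6}$$

Lemma 3 gives $P_i(x)\ge g^*$ for all $i$ and $x$. Hence $P(x)\ge P^*:=n\varphi(0)+Ng^*$.

Say that $x$ *selects* $S_j$ if $|x_j|\ge a$.

- If $i$ lies in two or more selected sets, then $P_i(x)\ge g^*+\delta$ by Lemma 3.
- If $i$ lies in no selected set, then $\sum_{j:\,i\in S_j}x_j\le3a$. So $P_i(x)\ge(\tau-3a)^2\ge g^*+\delta$ by (5).

Consequently, every $x$ with $P(x)<P^*+\delta$ selects an exact cover.

Conversely, suppose that an exact cover exists. For $z\in R$, set $x_j=z$ on its members and $x_j=0$ elsewhere. Then $P_i(x)=g(z)$ for every $i$, and so $\inf P=P^*$.

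Thus, given any $x$ with $P(x)<\inf P+\delta$, an exact cover exists if and only if $x$ selects one. This can be checked in polynomial time. All entries of $H$ and $\omega$ lie in the fixed set $\{0,1,\tau\}$, so the NP-hardness is strong. □

**Remark 2.** The same proof applies if only the optimal value is requested. We may assume that $3$ divides $N$ and $n\ge N/3$, since otherwise there is no exact cover. Let $H_0$ be the $N\times n$ matrix whose first $N/3$ columns represent disjoint triples and whose other columns are zero. The optimal value for $(H_0,\tau e)$ is $P^*$. The optimal value for $(H,\tau e)$ is $P^*$ if an exact cover exists, and at least $P^*+\delta$ otherwise. Computing both with error less than $\delta/4$ therefore decides the instance.

**Example 2.** For $\|Hx-\omega\|_2^2+\sum_j|x_j|^p$, the values $a=1$ and $\tau=5$ work for every $p\in(0,1)$. For the capped penalty $\varphi(s)=\min\{s,1\}$ with $p=1$, which lies outside the hypotheses of [2, Theorem 4], one can take $a=1$, $\delta=1/3$ and $\tau=4$.

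## 4. Conclusions

Theorem 1 derives the optimality condition of Bian and Chen, under their qualification $\mathcal K(x^*)\cap\mathcal V_{x^*}\ne\emptyset$, from the single estimate (4), and extends it to the whole tangent cone. Theorem 2 derives their strong NP-hardness result from the row decomposition (6). It requires only that $\varphi(s^p)$ be non-decreasing, concave and not affine. In the excluded affine case, problem (2) is convex.
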